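\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{setting}{Setting}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Leb}{\mathcal L}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\numberwithin{equation}{section}

\begin{document}

\title{Second-order estimates across the light cone for weak Kantorovich potentials on a globally hyperbolic spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
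\maketitle

\begin{abstract}
\noindent
Weak Kantorovich potentials for the Lorentzian cost $c_2$ are known to be locally semiconvex outside a closed negligible set, on which they may jump. We prove estimates that hold across this set. Wherever mass moves, the graph of the potential is a semiconvex hypersurface, and the Hessian divided by the square of the Lorentz factor has locally finite mass. The optimal map is locally of class $B^{1/2}_{2,\infty}$ in the whole interior of the domain of the potential, and of class $B^{3/4}_{1,\infty}$ wherever mass moves. These exponents are optimal. In particular, the map need not have bounded variation. We also treat the cost $-d^\beta$, $0<\beta<1$, for which the optimal exponent in $L^1$ is $1-\beta/2$.
\end{abstract}

\section{Introduction}

Given probability measures $\mu,\nu$ and a cost function $c$, the Kantorovich problem asks for a coupling $\pi$ of $\mu$ and $\nu$ that minimizes $\int c\,d\pi$. For the squared distance on a Riemannian manifold and absolutely continuous $\mu$, the solution is induced by a map, which is computed from the differential of a $c$-convex potential $\varphi$ \cite{Brenier,McCann1}. Figalli and Gigli \cite{FG} showed that $\varphi$ is locally semiconvex in the whole interior of its domain. Its Hessian is therefore a locally finite measure there, and the optimal map has locally bounded variation. We determine what remains of these facts on a spacetime.

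Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n+1\ge2$ and signature $(-,+,\dots,+)$, with time separation $d$. Let $\C_x\subseteq T_xM$ be the closed future cone, including $0$. Fix a complete Riemannian metric $h$ and a smooth function $\tau$ with
\begin{align}\label{tau}
d\tau(v)\ge\max\{2|v|_g,|v|_h\}\qquad\text{for }v\in\C_x .
\end{align}
For $v\in\C_x$ and $x\le y$ put
\[
L_1(v):=d\tau(v)-|v|_g,\quad L_2:=L_1^2,\qquad c_1(x,y):=\tau(y)-\tau(x)-d(x,y),\quad c_2:=c_1^2,
\]
and let $c_1=c_2=\infty$ outside $J^+$. A function is \emph{$c_2$-convex} if it has the form $\varphi(x)=\sup_{y\ge x}(\Psi(y)-c_2(x,y))$. One can then take for $\Psi$ the function $\psi(y):=\inf_{x\le y}(\varphi(x)+c_2(x,y))$. We write $\Omega:=\operatorname{int}\{\varphi\in\R\}$. Given an optimal coupling $\pi$, we call $\varphi$ a \emph{$\pi$-solution} if $\psi(y)-\varphi(x)=c_2(x,y)$ holds $\pi$-a.e., with all terms finite.

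Lorentzian optimal transport was developed in \cite{BP,EM,Suhr,McCann2}, among other works. For the cost $-d$, Kell and Suhr \cite{KS} showed that a dual solution forces almost all mass to move along timelike geodesics, provided $\mu$ is absolutely continuous and the supports are disjoint. Our starting point is the main theorem of Metsch \cite[Theorem 1.3]{M1}. It concerns causally related $\mu,\nu$ with $\tau\in L^2(\mu)\cap L^2(\nu)$, disjoint supports and $\mu$ absolutely continuous. It states that every $\pi$-solution is locally semiconvex on an open subset of $\Omega$ of full $\mu$-measure. In \cite{M3} Metsch reached the same conclusion for the cost $-d^\beta$ and observed that potentials can be discontinuous inside $\Omega$. The papers \cite{M2,M4} construct $C^{1,1}_{\rm loc}$ potentials at intermediate times, again on open sets of full measure.

These results discard a closed set on which the transport becomes lightlike. They say nothing on that set and give no bound as one approaches it. Our theorems include it.

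To state them, let $\varphi$ be any $c_2$-convex function and let $\D\subseteq\Omega$ be its set of differentiability points. We show in Section \ref{sec:V} that $\D$ has full Lebesgue measure. We also show that, for $x\in\D$, the function $d_x\varphi-L_2$ has a unique maximizer $V(x)\in\C_x$, which is zero or timelike. The transport map of $\varphi$ is
\[
T(x):=\exp_L(x,V(x)),
\]
where $\exp_L$ is the exponential map of $L_2$. The \emph{Lorentz factor} of a timelike $v$ is $\rho(v):=d\tau(v)/|v|_g\ge2$. With limits taken along $\D$, we define the open sets
\[
\Omega_0:=\{x\in\Omega\mid\liminf_{x'\to x}|V(x')|_h>0\},\qquad
\Omega_1:=\{x\in\Omega\mid\liminf_{x'\to x}|V(x')|_g>0\},
\]
and we put $\bar\rho(x):=\limsup_{x'\to x}\rho(V(x'))$ on $\Omega_0$. Thus $\Omega_0$ is the region where mass moves, and $\Omega_0\setminus\Omega_1=\{\bar\rho=\infty\}$ is its lightlike part. Semiconvexity is always meant with a linear modulus.

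\begin{theorem}\label{A}
Let $\varphi$ be $c_2$-convex.
\begin{enumerate}[(i)]
\item $\varphi$ is locally semiconvex on $\Omega_1$, and $\Omega_1$ contains every $x\in\D$ with $T(x)\ne x$.
\item Let $\Sigma\subseteq\Omega\times\R$ be the boundary of the closure of $\{(x,s)\mid s\le\varphi(x)\}$. Near every point of $\Sigma$ over $\Omega_0$ there are smooth coordinates on $M\times\R$ in which $\Sigma$ is the graph of a semiconvex function.
\item For every compact $K\subseteq\Omega_0$ contained in a chart,
\[
\int_{K\cap\Omega_1}\bar\rho^{\,-2}\,d|D^2\varphi|<\infty .
\]
\end{enumerate}
\end{theorem}

Part (i) is essentially Metsch's theorem, for which we give a short proof. Parts (ii) and (iii) extend it to the lightlike set. The next theorem replaces the Riemannian $BV$ bound for the map.

\begin{theorem}\label{B}
Let $\varphi$ be $c_2$-convex, let $K\subseteq\Omega$ be a compact subset of a chart, and let $1\le q\le2$. For small $\xi\in\R^{n+1}$ put
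\[
I_q(\xi):=\int_K d_h\big(T(x+\xi),T(x)\big)^q\,dx .
\]
\begin{enumerate}[(i)]
\item We have $I_q(\xi)\le C|\xi|^{q/2}$.
\item If $K\subseteq\Omega_0$, then $I_q(\xi)\le C|\xi|^{(2+q)/4}$.
\end{enumerate}
\end{theorem}

Hence $T$ is locally in the Besov space $B^{1/2}_{2,\infty}$ on $\Omega$ and in $B^{3/4}_{1,\infty}$ on $\Omega_0$. In particular $T\in W^{s,1}_{\rm loc}(\Omega_0)$ for all $s<3/4$. For the transport problem we obtain the following.

\begin{corollary}\label{cor}
Let $\mu,\nu$ be causally related, with $\tau\in L^2(\mu)\cap L^2(\nu)$ and $\mu$ absolutely continuous. Let $\pi$ be optimal and let $\varphi$ be a $\pi$-solution. Then $\mu(\Omega)=1$, the coupling $\pi$ is induced by the map $T$ of Theorem \ref{B}, and $T(x)=x$ for $\mu$-a.e.\ $x\notin\Omega_1$. If $\supp(\mu)\cap\supp(\nu)=\emptyset$, then $\mu(\Omega_1)=1$ and $\Omega\cap\operatorname{int}(\supp(\mu))\subseteq\Omega_0$.
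\end{corollary}

In the Riemannian case $I_q(\xi)\le C|\xi|$ for every $q\ge1$. By Theorem \ref{B} this bound survives for $q\ge2$. It fails for every $q<2$:

\begin{theorem}\label{S}
In Minkowski space of any dimension $n+1\ge2$, with $\tau=2t$, neither power of $|\xi|$ in Theorem \ref{B} can be increased, for any $q\in[1,2]$. The weight $\bar\rho^{\,-2}$ in Theorem \ref{A} cannot be replaced by $\bar\rho^{\,-\alpha}$ with $\alpha<2$.

The counterexamples are $\pi$-solutions with $\mu$ uniform on a box and $\nu$ compactly supported. For Theorems \ref{A}(iii) and \ref{B}(ii) the supports are disjoint.
\end{theorem}

The method also applies in the setting of \cite{M3}. A set $A$ is \emph{causally compact} if $J^\pm(K)\cap A$ is compact for all compact $K$.

\begin{theorem}\label{P}
Let $0<\beta<1$, let $A\subseteq M$ be causally compact, and put
\[
\varphi(x):=\sup_{y\in A\cap J^+(x)}\big(\Psi(y)+d(x,y)^\beta\big),\qquad \Omega:=\operatorname{int}\{\varphi\in\R\}\setminus A .
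\]
Define $V$ and $T$ with $-|v|_g^\beta$ and $\exp$ in place of $L_2$ and $\exp_L$. Then $\Omega_0=\Omega$, all assertions of Theorem \ref{A} hold, and $I_1(\xi)\le C|\xi|^{1-\beta/2}$. The exponent $1-\beta/2$ is optimal.
\end{theorem}

The main step is the energy inequality of Proposition \ref{energy}. Transport rays do not cross, which bounds $\dv V$ from below. We test this bound with $\varphi(x)-\varphi(x+\xi)+C|\xi|$, which is non-negative for timelike $\xi$. We do so in coordinates in which translations to the future widen the light cones.

Several ingredients have a history. Lower divergence bounds of this type are known as d'Alembert comparison, see \cite{Octet}. Our proof of the bound by finitely many targets follows an idea of Cavalletti and Huesmann \cite{CH}. Deriving Besov regularity from translations and uniform convexity goes back to Nirenberg's method, in the form used by Savar\'e \cite{Savare}. Passing from a non-Lipschitz function to its graph, as in Theorem \ref{A}(ii), is familiar from time optimal control \cite{CM,Nguyen}. We do not address the existence of $\pi$-solutions, for which see \cite{KS} and \cite[Proposition 1.1]{M1}.

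Section \ref{sec:pre} collects preliminaries, and Section \ref{sec:V} constructs $V$. Theorems \ref{A} and \ref{B} are completed in Sections \ref{sec:graph}--\ref{sec:hess}. Sections \ref{sec:sharp} and \ref{sec:beta} prove Theorems \ref{S} and \ref{P}.

\section{Preliminaries}\label{sec:pre}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $\varphi$ and on the compact set or chart under consideration. In a chart, $|\cdot|$ is the Euclidean norm and $\Leb$ is the Lebesgue measure.

\subsection*{The cost function}

The set $J^+$ is closed. On it $c_1$ is continuous, satisfies the triangle inequality, and obeys $\frac12d_h(x,y)\le c_1(x,y)\le\tau(y)-\tau(x)$. By \eqref{tau}, $|v|_h\le d\tau(v)\le2L_1(v)$.

Any $x\le y$ are joined by a \emph{minimizer} $\gamma:[0,\theta]\to M$. This is a maximizing geodesic, or a constant curve, parametrized so that $L_1(\dot\gamma)\equiv c_1(x,y)/\theta$ \cite[Section 3]{M1}. For $0<\ep<1$ the triangle inequality gives
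\begin{align}\label{split}
c_2(x,y)\le\frac{c_2(x,z)}{\ep}+\frac{c_2(z,y)}{1-\ep},\qquad\text{with equality if }z=\gamma(\ep\theta).
\end{align}
The point $\exp_L(x,v)$ is reached by following the geodesic with initial direction $v$ until the integral of $L_1$ equals $L_1(v)$. Every minimizer has the form $\gamma(t)=\exp_L(\gamma(0),t\dot\gamma(0))$.

We use one regularity result from \cite{M1}.

\begin{theorem}[{\cite[Theorem 1.2]{M1}}]\label{known}
Let $\varphi$ be $c_2$-convex. Then $\varphi$ is locally bounded on $\Omega$, and $\{\varphi\in\R\}\setminus\Omega$ is countably $n$-rectifiable. For compact $K\subseteq\Omega$, the points $y$ with $\psi(y)-c_2(x,y)\ge\varphi(x)-1$ for some $x\in K$ form a relatively compact set.
\end{theorem}

\begin{lemma}\label{exp}
The map $\exp_L$ is defined on all the cones $\C_x$. For $(x,v),(x',v')$ in a compact set over a chart, with $\lambda:=L_1(v)$ and $\lambda':=L_1(v')$,
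\[
d_h\big(\exp_L(x,v),\exp_L(x',v')\big)\lesssim|x-x'|+|v-v'|+|\lambda-\lambda'| .
\]
\end{lemma}

\begin{proof}
For $v\ne0$ put $u:=v/d\tau(v)$ and $k:=|u|_g=1-\lambda/d\tau(v)$. Then $\exp_L(x,v)=\exp_x(bu)$, where $b$ solves
\[
\tau(\exp_x(bu))-\tau(x)-bk=\lambda .
\]
The $b$-derivative of the left side is $L_1$ of the velocity of the geodesic. It is positive and at least half the $h$-speed. An inextendible geodesic has infinite $h$-length, so there is a unique solution.

Treat $(x,u,k,\lambda)$ as independent variables. By the implicit function theorem $b$ is locally a smooth function of them, and it vanishes for $\lambda=0$. After embedding $M$ in a Euclidean space we therefore have $\exp_L(x,v)=x+\lambda\,\mathcal E(x,u,k,\lambda)$, with $\mathcal E$ Lipschitz on compact sets of admissible parameters.

If $0<\lambda\le\lambda'$, then $d\tau(v),d\tau(v')\ge\lambda$. Hence $\lambda(|u-u'|+|k-k'|)\lesssim|x-x'|+|v-v'|+|\lambda-\lambda'|$, and the estimate follows. For $v=0$ it follows from $d_h(x',\exp_L(x',v'))\le2\lambda'$.
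\end{proof}

For timelike $v$ write $\hat v:=v/|v|_g$. Then $|\hat v|\asymp\rho(v)$ and
\begin{align}\label{legendre}
\partial_vL_2(v)=2L_1(v)\big(d\tau+g(\hat v,\cdot)\big).
\end{align}

\begin{lemma}\label{lag}
Let $x$ range over a compact set and let $v,v'\in\C_x$ be timelike. Write $\rho:=\rho(v)$, $\lambda:=L_1(v)$, $p:=\partial_vL_2(v)$, and similarly for $v'$.
\begin{enumerate}[(i)]
\item $|\xi|^2\lesssim\partial_v^2L_2(v)[\xi,\xi]\lesssim\rho^3|\xi|^2$.
\item With $\kappa:=-g(\hat v,\hat v')-1\ge0$ we have $|\hat v-\hat v'|^2\lesssim\rho\rho'\kappa$.
\item If $\lambda,\lambda'\asymp1$ and $\rho\le\rho'$, then $B:=(p-p')(v-v')$ satisfies
\[
|v-v'|^2+|\lambda-\lambda'|^2\lesssim B,\qquad |p-p'|^2\lesssim\rho^2\rho'B .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiating \eqref{legendre} gives
\[
\partial_v^2L_2(v)[\xi,\xi]=2\big(d\tau(\xi)+g(\hat v,\xi)\big)^2+2(\rho-1)\big(g(\xi,\xi)+g(\hat v,\xi)^2\big).
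\]
This yields the upper bound. Write $\xi=av+\xi_0$ with $\xi_0$ in the spacelike hyperplane $\ker d\tau$. The last bracket does not depend on $a$. So the expression is at least
\[
2\big(a\lambda+g(\hat v,\xi_0)\big)^2+2g(\hat v,\xi_0)^2+2g(\xi_0,\xi_0)\ge a^2\lambda^2+2g(\xi_0,\xi_0)\gtrsim|\xi|^2 .
\]

(ii) In a local orthonormal frame let $\cosh\eta\asymp\rho$ and $\cosh\eta'\asymp\rho'$ be the time components of $\hat v$ and $\hat v'$, with $\eta,\eta'\ge0$. The Cauchy--Schwarz inequality gives $\cosh(\eta-\eta')\le1+\kappa$. The squared Euclidean norm of $\hat v-\hat v'$ in this frame is $2\kappa+2(\cosh\eta-\cosh\eta')^2$, and
\[
(\cosh\eta-\cosh\eta')^2=(\cosh(\eta+\eta')-1)(\cosh(\eta-\eta')-1)\le2\kappa\cosh\eta\cosh\eta' .
\]

(iii) Part (i) gives $|v-v'|^2\lesssim B$. By \eqref{legendre},
\[
B=2(\lambda-\lambda')^2+2\kappa\big(\lambda|v'|_g+\lambda'|v|_g\big).
\]
Since $|v|_g=\lambda/(\rho-1)$, we get $|\lambda-\lambda'|^2\le B$ and $\kappa\lesssim\rho B$. Now apply (ii) to
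\[
p-p'=2(\lambda-\lambda')\big(d\tau+g(\hat v,\cdot)\big)+2\lambda'g(\hat v-\hat v',\cdot).\qedhere
\]
\end{proof}

\subsection*{Semiconvex functions}

We need the following standard facts \cite{AFP,CS}. Let $u$ be locally semiconvex on an open subset of $\R^{n+1}$. Then $du\in BV_{\rm loc}$, and $D^2u$ is the sum of an absolutely continuous part, a Cantor part and a jump part.

The first two parts are concentrated on differentiability points of $u$, where $d_xu$ is the approximate limit of $du$. The density of the first is the Hessian in Alexandrov's second-order expansion, and the second is positive semidefinite. The jump part is $(p^+-p^-)\otimes\mathsf n\,\mathcal H^n$ on the jump set, where $p^\pm$ are the traces of $du$ and $p^+-p^-=|p^+-p^-|\mathsf n$.

The one-sided derivative $u'(x;e)$ exists everywhere. At a jump point, blowing up gives $u'(x;e)=\max\{p^+(e),p^-(e)\}$.

Finally, we recall the chain rule \cite[Theorem 3.96]{AFP}. If $\mathcal Z$ is $C^1$, then $\mathcal Z(x,du)\in BV_{\rm loc}$. The classical formula holds for the absolutely continuous and Cantor parts of its derivative, and the jump part is $(\mathcal Z(x,p^+)-\mathcal Z(x,p^-))\otimes\mathsf n\,\mathcal H^n$.

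\section{The velocity field -- Proof of Theorem \ref{A}(i)}\label{sec:V}

Until the end of Section \ref{sec:hess}, $\varphi$ is a $c_2$-convex function and $\bar\varphi$ is its upper semicontinuous envelope on $\Omega$. At points of $\D$ the two functions have the same value and the same differential.

\begin{lemma}\label{mono}
For compact $K\subseteq\Omega$ there is $C$ such that
\begin{align}\label{monotone}
\varphi(x')\le\varphi(x)+C\big(\tau(x')-\tau(x)\big)\qquad\text{for }x\le x'\text{ in }K,
\end{align}
and the same holds for $\bar\varphi$. If $x_k\to x\in\Omega$ and $x_k\ll x$, then $\varphi(x_k)\to\bar\varphi(x)$. The set $\Omega\setminus\D$ is Lebesgue negligible.
\end{lemma}

\begin{proof}
Let $\psi(y)-c_2(x',y)\ge\varphi(x')-\ep$ with $\ep\le1$. By Theorem \ref{known}, $c_1(x',y)\lesssim1$. Hence
\[
\varphi(x)\ge\psi(y)-\big(c_1(x,x')+c_1(x',y)\big)^2\ge\varphi(x')-\ep-Cc_1(x,x'),
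\]
which gives \eqref{monotone}.

If $x_k\ll x\le x'$, then $I^+(x_k)$ is a neighborhood of $x'$. So $\bar\varphi(x')\le\varphi(x_k)+C(\tau(x')-\tau(x_k))$. Taking $x'=x$ proves $\varphi(x_k)\to\bar\varphi(x)$, and general $x'$ gives \eqref{monotone} for $\bar\varphi$.

In a chart whose coordinate vectors are all future timelike, $C\tau-\varphi$ is non-decreasing in each variable. Such functions are measurable and differentiable almost everywhere \cite{CC}.
\end{proof}

\begin{definition}
Let $0<\theta\le1$. A \emph{$\theta$-support} with \emph{vertex} $y\in M$ and \emph{height} $a\in\R$ is a function $f=a-c_2(\cdot,y)/\theta$ with $f\le\bar\varphi$ on $\Omega$. It \emph{touches} at $x\in\Omega$ if $f(x)=\bar\varphi(x)$.
\end{definition}

If the vertices and heights of $\theta$-supports $f_k$ converge, their limits define a $\theta$-support $f$. Indeed, the inequality passes to the limit on $I^-(y)$, and it extends to $J^-(y)$ by upper semicontinuity. Moreover $f_k(x_k)\to f(x)$ whenever $x_k\to x$ and $f_k(x_k)>-\infty$.

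\begin{proposition}\label{contact}
Let $x\in\D$ and $p:=d_x\varphi$.
\begin{enumerate}[(i)]
\item The function $p-L_2$ has a unique maximizer $v=V(x)$ in $\C_x$. Either $v=0$, or $v$ is timelike and $p=\partial_vL_2(v)$. We have $p(v)=2L_2(v)$ and, with $C$ locally uniform in $\Omega$,
\begin{align}\label{gap}
p(w)\le L_2(w)+L_2(v)-C^{-1}\big(|w-v|^2+|L_1(w)-L_1(v)|^2\big)\qquad\text{for }w\in\C_x .
\end{align}
\item Some $1$-support touches at $x$. If a $\theta$-support with vertex $y$ touches at $x$, then every minimizer $[0,\theta]\to M$ from $x$ to $y$ has initial velocity $V(x)$.
\item $V$ is continuous on $\D$, and bounded on $\D\cap K$ for compact $K\subseteq\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem \ref{known}, a maximizing sequence for $\psi-c_2(x,\cdot)$ has a convergent subsequence. Its limit is the vertex of a $1$-support touching at $x$.

Now let a $\theta$-support $f$ with vertex $y$ touch at $x$. Let $\gamma:[0,\theta]\to M$ be a minimizer from $x$ to $y$, and put $v:=\dot\gamma(0)$ and $\lambda:=L_1(v)$. For timelike $w\in\C_x$ and $\ep\downarrow0$,
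\[
c_1(\exp_x(-\ep w),y)\le\theta\lambda+\ep L_1(w)+o(\ep),\qquad c_1(\gamma(\ep),y)=(\theta-\ep)\lambda .
\]
Inserting these points into $f\le\bar\varphi$ gives $p(w)\le2\lambda L_1(w)$ and $p(v)\ge2\lambda^2$. The first inequality extends to $\C_x$ by continuity. Thus $p(v)=2\lambda^2$ and
\[
p(w)-L_2(w)\le\lambda^2-(L_1(w)-\lambda)^2 .
\]
So $v$ maximizes $p-L_2$. By Lemma \ref{lag}(i), $L_2$ is uniformly convex on $\C_x$. Hence also $p(w)-L_2(w)\le\lambda^2-C^{-1}|w-v|^2$. This proves uniqueness, \eqref{gap} and (ii).

Suppose $v\neq0$ is lightlike, and let $w$ be timelike. Then $L_1(v+\ep w)\le\lambda-C^{-1}\sqrt\ep$ for small $\ep$, which contradicts $p(v+\ep w)\le2\lambda L_1(v+\ep w)$. This completes (i).

Boundedness of $V$ follows from $L_1(V(x))=c_1(x,T(x))$ and Theorem \ref{known}. Let $x_k\to x$ in $\D$ with $V(x_k)\to v$. By Lemma \ref{exp}, the $1$-supports touching at $x_k$ converge to one touching at $x$, with vertex $y=\exp_L(x,v)$. Since $c_1(x,y)=L_1(v)$, the curve $\exp_L(x,tv)$ is a minimizer. By (ii), $v=V(x)$.
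\end{proof}

We write $\lambda:=L_1(V)$ and, in a chart, $Z:=(V,\lambda)$. All estimates are proved in the following local situation.

\begin{setting}
Fix $x_0\in\Omega$.

\emph{Coordinates.} We choose coordinates centered at $x_0$ whose coordinate vectors $e_0,\dots,e_n$ are future timelike and satisfy $\partial_ig_{jk}(x_0)=-\delta_{jk}$ for all $i$. This is possible because a quadratic change of coordinates prescribes the Christoffel symbols at $x_0$, and hence the first derivatives of $g$ there, arbitrarily. Near $x_0$ we then have
\begin{align}\label{widen}
g_{x+re_i}\le g_x\quad\text{as quadratic forms, for small }r\ge0 .
\end{align}
In particular, translation by $re_i$ maps future causal curves to future causal curves.

\emph{Neighborhoods.} Let $W$ be a causally convex open neighborhood of $x_0$ that is relatively compact in a small convex normal neighborhood inside $\Omega$. On $W\times W$ put $E:=\exp_x^{-1}(y)$ and $\sigma:=-g(E,E)$. These are smooth with bounded derivatives, and $d_x\sigma=2g(E,\cdot)$. We have $x\le y$ if and only if $E\in\C_x$, and then $d(x,y)=\sqrt\sigma$.

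Choose $\theta\in(0,1)$ and a coordinate ball $U$ around $x_0$ such that the points
\[
\Phi_\ep(x):=\exp_L(x,\ep V(x)),\qquad x\in U\cap\D,\quad0\le\ep\le\theta,
\]
stay in a compact subset of $W$. We keep $\theta$ fixed when we shrink $U$.

\emph{Supports.} For $x\in U\cap\D$ put $y_x:=\Phi_\theta(x)$ and
\[
f_x:=\varphi(x)+\big(c_2(x,y_x)-c_2(\cdot,y_x)\big)/\theta .
\]
By \eqref{split}, $f_x$ lies below the $1$-support touching at $x$. So it is a $\theta$-support touching at $x$. Let $\F$ be the compact family of $\theta$-supports obtained by taking the closure of these vertices and heights. Approximating $x\in U$ from $\D\cap I^-(x)$ and using Lemma \ref{mono}, we see that some member of $\F$ touches at each point of $U$.

\emph{The case $x_0\in\Omega_0$.} Here we shrink $U$ so that $\lambda\asymp1$ on $U\cap\D$. Since $\tau(y_x)-\tau(x)\ge\theta\lambda(x)$, we can also arrange that, for all $x\in U$ and all vertices $y$ of $\F$,
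\begin{align}\label{far}
\tau(y)-\tau(x)\asymp1,\qquad|E|\asymp1,\qquad\text{and}\quad d_x\sigma(e_i)\le-C^{-1}\ \text{ if }x\le y .
\end{align}
\end{setting}

\begin{proof}[Proof of Theorem \ref{A}(i)]
If $x\in\D$ and $T(x)\ne x$, then $V(x)$ is timelike. Continuity of $V$ gives $x\in\Omega_1$.

Let $x_0\in\Omega_1$. The vector $\exp_x^{-1}(y_x)$ is parallel to $V(x)$, so $d(x,y_x)\asymp1/\rho(V(x))\gtrsim1$ near $x_0$. After shrinking $U$, we have $d(x,y)\gtrsim1$ for all $x\in U$ and all vertices $y$ of $\F$. Then $\F$ is bounded in $C^2(U)$. Hence $\bar\varphi=\max_\F f$ is semiconvex, and in particular continuous. Letting $x'\to x$ within $\D\cap I^+(x)$ in \eqref{monotone} gives $\varphi=\bar\varphi$ on $U$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{known} and Lemma \ref{mono} give $\mu(\D)=1$. For $\pi$-a.e.\ $(x,y)$, the function $\psi(y)-c_2(\cdot,y)$ is a $1$-support touching at $x\in\D$. Hence $y=T(x)$. The assertions about $\Omega_1$ follow from Theorem \ref{A}(i).

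By continuity, $T$ maps all of $\D\cap\supp(\mu)$ into $\supp(\nu)$. So $2\lambda(x)\ge d_h(x,\supp(\nu))$ on this set, which gives the last inclusion.
\end{proof}

\section{Semiconvexity of the graph -- Proof of Theorem \ref{A}(ii)}\label{sec:graph}

A support has infinite slope at the light cone of its vertex. Nevertheless the region below its graph has a $C^{1,1}$ boundary there.

\begin{proof}[Proof of Theorem \ref{A}(ii)]
Let $(x_0,s_0)\in\Sigma$ with $x_0\in\Omega_0$. The set $\Sigma$ is the boundary of $\{s\le\bar\varphi(x)\}$. Write $x=(t,z)\in\R\times\R^n$. Choose $C_1>0$ with $\bar\varphi(x')\le\bar\varphi(x)+C_1|x-x'|$ for $x\le x'$ in $U$. We use the coordinates $(t,z,\tilde s)$, where $\tilde s:=s-\Lambda t$ and $\Lambda\ge2C_1$ is a large constant.

\step{Step 1: $\Sigma$ as a graph.}
The function $t\mapsto\bar\varphi(t,z)-\Lambda t$ is decreasing and upper semicontinuous. We have $\liminf_{x\to0}\bar\varphi(x)\le s_0\le\bar\varphi(0)$. Given a small $\delta>0$, we also have $(-\delta,z)\ll0\ll(\delta,z)$ for small $z$. Hence, for $(z,\tilde s)$ close to $(0,s_0)$,
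\begin{align*}
\bar\varphi(-\delta,z)+\Lambda\delta&\ge s_0-C_1(\delta+|z|)+\Lambda\delta>\tilde s,\\
\bar\varphi(\delta,z)-\Lambda\delta&\le s_0+C_1(\delta+|z|)-\Lambda\delta<\tilde s .
\end{align*}
So near $(x_0,s_0)$ we have $\{s\le\bar\varphi(x)\}=\{t\le F(z,\tilde s)\}$, for a function $F$ that tends to $0$ at $(0,s_0)$.

\step{Step 2: Touching $F$ from below.}
Let $(x_1,s_1)\in\Sigma$ be a point of the graph of $F$ near $(x_0,s_0)$. Let $f\in\F$ touch at $x_1$, with vertex $y$ and height $a$. Since $\inf_U\varphi\le s_1\le f(x_1)$, \eqref{far} gives $a-s_1\asymp1$, with constants independent of $\Lambda$. For $x\in U$ and $s<a$ put
\[
b:=\tau(y)-\tau(x)-\sqrt{\theta(a-s)},\qquad G(x,s):=\sigma(x,y)-(b_+)^2 .
\]
The inequality $s\le f(x)$ means that $x\le y$ and $d(x,y)\ge b$. As $\tau(y)>\tau(x)$, it is equivalent to $G(x,s)\ge0$. Thus $\{G\ge0\}$ is contained in $\{s\le\bar\varphi(x)\}$ and contains the boundary point $(x_1,s_1)$ of that set. This forces $G(x_1,s_1)=0$.

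The function $G$ is uniformly bounded in $C^{1,1}$ on a ball of fixed radius around $(x_1,s_1)$. At this point, \eqref{far} gives, for $\Lambda$ large,
\[
(\partial_t+\Lambda\partial_s)G=\partial_t\sigma-2b_+\Big(\frac\Lambda2\sqrt{\frac{\theta}{a-s_1}}-\partial_t\tau\Big)\le-C^{-1}.
\]
By the implicit function theorem, $\{G=0\}$ contains a graph $t=F_1(z,\tilde s)$ through $(x_1,s_1)$, over a ball of fixed radius and with a uniform $C^{1,1}$ bound. Near $(0,s_0)$ we have $F\ge F_1$, with equality at the given point.

Hence, on a small ball around $(0,s_0)$, the function $F+C|\cdot|^2$ has a supporting affine function at every point. It is therefore convex.
\end{proof}

\section{An energy inequality -- Proof of Theorem \ref{B}(i)}\label{sec:energy}

In this section $x_0\in\Omega$ is arbitrary. For $x\le y$ in $W$, let $\ep\mapsto\Phi^y_\ep(x)$ be the minimizer $[0,\theta]\to W$ from $x$ to $y$. It depends continuously on $y\in J^+(x)\cap W$. For $x\ne y$ its initial velocity is
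\[
V_y(x):=\frac{c_1(x,y)}{\theta L_1(E)}\,E .
\]
We put $Z_y:=(V_y,L_1(V_y))=(V_y,c_1(\cdot,y)/\theta)$.

\begin{lemma}\label{Vy}
There is $C_0$ such that $|\dv V_y|\le C_0$ and $|\nabla Z_y|\le C_0\rho(V_y)$ on $W\cap I^-(y)$, for all $y\in W$.
\end{lemma}

\begin{proof}
The smooth function $R:=\tau(y)-\tau(x)-d\tau(E)$ vanishes to second order on the diagonal. So $|R|\lesssim|E|^2$ and $|d_xR|\lesssim|E|$. We have $\theta V_y=kE$ with $k=1+R/L_1(E)$, and $L_1(E)\asymp|E|$.

The differential of $x\mapsto|E|_g$ is $g(\hat E,\cdot)$. Hence the derivatives of $L_1(E)$, of $c_1(\cdot,y)$ and of $k$ in a direction $\xi$ are all bounded by $C(|\xi|+|g(\hat E,\xi)|)$. This gives the second bound. Since $|g(\hat E,E)|=|E|_g\lesssim1$, the function $\theta\dv V_y=k\dv E+dk(E)$ is bounded.
\end{proof}

\begin{lemma}\label{compress}
Let $0<\ep<\theta$ and $t_\ep:=-\theta\log(1-\ep/\theta)$. Then $\int_Uu\circ\Phi_\ep\,dx\le e^{C_0t_\ep}\int_Wu\,dx$ for all Borel functions $u\ge0$ on $W$.
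\end{lemma}

\begin{proof}
The flow of $V_y$ moves points along geodesics towards $y$, and $c_1(\cdot,y)$ decays like $e^{-t/\theta}$ along it. So on $W\cap I^-(y)$ the map $\Phi^y_\ep$ is the time-$t_\ep$ flow of $V_y$. It is injective, with Jacobian at least $e^{-C_0t_\ep}$.

Let $(x_j)$ be dense in $U\cap\D$, and write $f_j:=f_{x_j}$ and $y_j:=y_{x_j}$. For $j\le k$, let $U^k_j$ be the set of $x\in U\cap I^-(y_j)$ for which $j$ is the smallest index maximizing $f_1(x),\dots,f_k(x)$.

\step{Claim:} For fixed $k$, the sets $\Phi_\ep^{y_j}(U^k_j)$ are disjoint.

Suppose $\Phi_\ep^{y_i}(x)=\Phi_\ep^{y_j}(x')$ with $x\in U_i^k$, $x'\in U^k_j$ and $i<j$. Applying \eqref{split} at this common point gives
\[
c_2(x,y_j)+c_2(x',y_i)\le c_2(x,y_i)+c_2(x',y_j).
\]
This says $f_j(x)+f_i(x')\ge f_i(x)+f_j(x')$. But $f_i(x)\ge f_j(x)$ and $f_j(x')>f_i(x')$. The claim follows.

\medskip
For continuous $u\ge0$ we conclude that
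\[
\sum_{j\le k}\int_{U^k_j}u\circ\Phi^{y_j}_\ep\,dx\le e^{C_0t_\ep}\int_Wu\,dx .
\]
Let $x\in U\cap\D$ lie on none of the light cones of the $y_j$. This holds almost everywhere. Along points $x_j\to x$ in $I^+(x)$ we have $f_j(x)=\varphi(x_j)+o(1)$, so $\sup_jf_j(x)=\varphi(x)$. Thus, for large $k$, the point $x$ belongs to some $U^k_{j(k)}$. Every limit point of $f_{j(k)}$ in $\F$ touches at $x$, so Proposition \ref{contact}(ii) gives $y_{j(k)}\to y_x$.

Fatou's lemma proves the assertion for continuous $u$. Hence $(\Phi_\ep)_\#(\Leb|_U)\le e^{C_0t_\ep}\Leb$, which gives the general case.
\end{proof}

\begin{corollary}\label{parts}
Let $u\ge0$ be a bounded Borel function with compact support in $U$ that is differentiable almost everywhere. Suppose $u\circ\Phi_\ep\ge u-C\ep$ on $U\cap\D$ for some $C$ and all small $\ep$. Then $\int du(V)\,dx\le C_0\int u\,dx$, where $du$ is the pointwise differential.
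\end{corollary}

\begin{proof}
The quotients $(u\circ\Phi_\ep-u)/\ep$ are bounded below and converge to $du(V)$ almost everywhere. Their integrals over $U$ are at most $\ep^{-1}(e^{C_0t_\ep}-1)\int u\,dx$. Apply Fatou's lemma.
\end{proof}

By Lemma \ref{lag}(i), the map $(x,v)\mapsto(x,\partial_vL_2(v))$ is a diffeomorphism from the set of future timelike vectors onto an open set. So on $U\cap\Omega_1$ we have $Z=\mathcal Z(x,d\varphi)$ for a smooth $\mathcal Z$, whose argument locally stays in a compact subset of its domain. Hence $Z\in BV_{\rm loc}(U\cap\Omega_1)$, and
\[
m:=\dv V+(C_0+1)\Leb
\]
is a Radon measure on $U\cap\Omega_1$.

Fix $e\in\{e_0,\dots,e_n\}$ and a large constant $\Lambda$, and put
\[
w_r(x):=\bar\varphi(x)-\bar\varphi(x+re)+\Lambda r .
\]
By Lemma \ref{mono}, $w_r\ge0$. If $\chi\in C_c^\infty(U)$ and $u$ is bounded and measurable, a change of variables gives
\begin{align}\label{shift}
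\Big|\int\chi(x)\big(u(x)-u(x+re)\big)\,dx\Big|\lesssim r\sup|u| .
\end{align}
Taking $u=\bar\varphi$ and $\chi\ge1_K$, we obtain
\begin{align}\label{wL1}
\int_Kw_r\,dx\lesssim r\qquad\text{for compact }K\subseteq U .
\end{align}

\begin{proposition}\label{energy}
Let $0\le\chi\in C_c^\infty(U)$. There is $C$ with the following property. For every $\zeta\in C_c^\infty(U\cap\Omega_1)$ with $0\le\zeta\le1$, and all $r>0$ sufficiently small depending on $\zeta$,
\[
C^{-1}\int\chi(x)\,|Z(x+re)-Z(x)|^2\,dx+\int\zeta\chi w_r\,dm\le Cr .
\]
\end{proposition}

\begin{proof}
We bound $\int\chi\,dw_r(V)\,dx$ from both sides.

\step{Step 1: The upper bound.}
Let $x\in\D\cap\supp(\chi)$ and let $\ep$ be small. Then $\bar\varphi(\Phi_\ep(x))\ge f_x(\Phi_\ep(x))\ge\varphi(x)$. By \eqref{widen} we have $x+re\le\Phi_\ep(x)+re$, so Lemma \ref{mono} gives
\[
\bar\varphi(\Phi_\ep(x)+re)\le\bar\varphi(x+re)+C\ep .
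\]
Thus $w_r(\Phi_\ep(x))\ge w_r(x)-C\ep$, and Corollary \ref{parts} applies to $(1-\zeta)\chi w_r$.

For small $r$ the function $\zeta\chi w_r$ is Lipschitz with compact support in $\Omega_1$. Hence
\[
\int d(\zeta\chi w_r)(V)\,dx=-\int\zeta\chi w_r\,dm+(C_0+1)\int\zeta\chi w_r\,dx .
\]
Adding the two relations and using \eqref{wL1}, we get
\begin{align}\label{upper}
\int\chi\,dw_r(V)\,dx+\int\zeta\chi w_r\,dm\le\int\big((C_0+1)\chi+|d\chi(V)|\big)w_r\,dx\le Cr ,
\end{align}
with $C$ independent of $\zeta$.

\step{Step 2: The lower bound.}
Let $x$ and $x':=x+re$ lie in $\D$. By \eqref{widen}, the vector with components $v=V(x)$ belongs to $\C_{x'}$, and $0\le g_x(v,v)-g_{x'}(v,v)\le Cr$. Therefore
\begin{align}\label{L1shift}
-C\sqrt r\le L_1(x',v)-\lambda(x)\le Cr .
\end{align}
We have $d_xw_r(v)=2\lambda(x)^2-d_{x'}\varphi(v)$. Applying \eqref{gap} at $x'$ gives
\[
d_xw_r(v)\ge2\lambda(x)^2-L_2(x',v)-\lambda(x')^2+C^{-1}\big(|v-V(x')|^2+|L_1(x',v)-\lambda(x')|^2\big).
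\]
Together with \eqref{L1shift} this yields
\[
d_xw_r(v)\ge\lambda(x)^2-\lambda(x')^2-Cr+C^{-1}|Z(x')-Z(x)|^2 .
\]
Multiply by $\chi$, integrate, and apply \eqref{shift} to $u=\lambda^2$. Inserting the result into \eqref{upper} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}(i)]
Take $\zeta=0$ and use Lemma \ref{exp}. This gives $I_2(re_i)\lesssim r$ on compact subsets of $U$, for every $i$. A general $\xi$ is a sum of $n+1$ coordinate increments, so $I_2(\xi)\lesssim|\xi|$.

Thus $T$, composed with an embedding of $M$ into a Euclidean space, is in $B^{1/2}_{2,\infty}$ near $x_0$. The local spaces $B^s_{q,\infty}$ with $0<s<1$ are invariant under smooth changes of coordinates, so the estimate holds in every chart. H\"older's inequality gives the case $q<2$.
\end{proof}

\section{Second derivatives -- Proof of Theorems \ref{A}(iii) and \ref{B}(ii)}\label{sec:hess}

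In this section $x_0\in\Omega_0$, so $\lambda\asymp1$. We now use the second term of the energy inequality.

At a jump point of $d\varphi$ in $U\cap\Omega_1$, the traces satisfy $p^\pm=\partial_vL_2(v^\pm)$, where $v^\pm$ are the traces of $V$. In particular $\rho(v^\pm)\le\bar\rho$. We put $\underline\rho:=\min\{\rho(v^+),\rho(v^-)\}$ at such points, and $\underline\rho:=\rho(V)=\bar\rho$ on $\D$. This defines $\underline\rho$ almost everywhere with respect to $m$.

\begin{lemma}\label{matrix}
The measure $m$ is non-negative, and on $U\cap\Omega_1$ we have
\[
|D^2\varphi|\lesssim\bar\rho^{\,2}\underline\rho\,m,\qquad|DZ|\lesssim\bar\rho^{\,1/2}\underline\rho\,m .
\]
\end{lemma}

\begin{proof}
At $x\in\D$ write $\rho:=\rho(V)$ and $\mathsf H:=\partial_v^2L_2(V)$. By homogeneity, $\mathsf HV=d_x\varphi$ and $\mathsf H[V,V]=2\lambda^2$. The two components of $\partial_p\mathcal Z$ are therefore $\mathsf H^{-1}$ and $V/(2\lambda)$.

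Let $P$ be a positive semidefinite matrix and put $\mathsf t:=\operatorname{tr}(\mathsf H^{-1}P)\ge0$. Then $P=\mathsf H^{1/2}P_0\mathsf H^{1/2}$ with $\|P_0\|\le\mathsf t$. Lemma \ref{lag}(i) gives $\|\mathsf H^{-1/2}\|\lesssim1$ and $\|\mathsf H^{1/2}\|\lesssim\rho^{3/2}$. Also $|\mathsf H^{1/2}V|\lesssim1$. Hence
\begin{align}\label{P0}
|P|\lesssim\rho^3\,\mathsf t,\qquad|\partial_p\mathcal Z\,P|\lesssim\rho^{3/2}\,\mathsf t .
\end{align}
We treat the three mutually singular parts of the measures separately.

\step{Absolutely continuous part.}
At an Alexandrov point $x$, the support $f_x$ is smooth near $x$ and touches $\varphi$ from below. So $P:=\nabla^2\varphi(x)-\nabla^2f_x(x)\ge0$. Put $y:=y_x$. By \eqref{legendre} we have $df_x=\partial_vL_2(V_y)$ near $x$, that is, $Z_y=\mathcal Z(\cdot,df_x)$. The chain rule gives
\[
\nabla Z(x)=\nabla Z_y(x)+\partial_p\mathcal Z\,P .
\]
By Lemma \ref{Vy}, the density of $m$ is $\dv V_y+\mathsf t+C_0+1\ge1+\mathsf t$. Since $\sigma(x,y)\asymp\rho^{-2}$, differentiating $\sqrt\sigma$ twice gives $|\nabla^2f_x(x)|\lesssim\rho^3$. Now \eqref{P0} and Lemma \ref{Vy} yield
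\[
|\nabla^2\varphi|\lesssim\rho^3(1+\mathsf t),\qquad|\nabla Z|\lesssim\rho^{3/2}(1+\mathsf t).
\]

\step{Cantor part.}
Let $P\ge0$ be the density of the Cantor part of $D^2\varphi$ with respect to its total variation. The corresponding densities of $m$ and $DZ$ are $\mathsf t$ and $\partial_p\mathcal Z\,P$. So \eqref{P0} is the assertion.

\step{Jump part.}
Put $B:=(p^+-p^-)(v^+-v^-)$. The densities of $|D^2\varphi|$, $|DZ|$ and $m$ with respect to $\mathcal H^n$ are $|p^+-p^-|$, $|Z^+-Z^-|$ and $B/|p^+-p^-|$. Lemma \ref{lag}(iii) gives
\[
|p^+-p^-|^2\lesssim\underline\rho^{\,2}\bar\rho\,B,\qquad|Z^+-Z^-|\,|p^+-p^-|\lesssim\underline\rho\,\bar\rho^{\,1/2}B .
\]
Divide by $|p^+-p^-|$ and use $\underline\rho\le\bar\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}(iii)]
Divide the inequality of Proposition \ref{energy} by $r$. Let $r\to0$ using Fatou's lemma, and then let $\zeta\uparrow1$. We obtain
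\[
\int_{U\cap\Omega_1}\chi(x)\big(\Lambda-\varphi'(x;e)\big)\,dm\le C .
\]
As $e$ is timelike, $-g(\hat v,e)\asymp\rho(v)$. For $\Lambda$ large and $L_1(v)\asymp1$, \eqref{legendre} then gives $\Lambda-\partial_vL_2(v)(e)\gtrsim\rho(v)$. Hence $\Lambda-\varphi'(x;e)\gtrsim\underline\rho$ both on $\D$ and at jump points. By Lemma \ref{matrix}, for compact $K\subseteq U$,
\begin{align}\label{weighted}
\int_{K\cap\Omega_1}\bar\rho^{\,-2}\,d|D^2\varphi|+\int_{K\cap\Omega_1}\bar\rho^{\,-1/2}\,d|DZ|<\infty .
\end{align}
A change of chart adds to the Hessian a term of size $|d\varphi|\lesssim\bar\rho$. So the assertion holds in every chart.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}(ii)]
Let $K\subseteq U$ be compact and let $r$ be small. Consider the compact set
\[
S_r:=\{x\in K\mid\bar\rho\ge r^{-1/2}\text{ somewhere on the segment }[x,x+re]\}.
\]

\step{Claim:} $\Leb(S_r)\lesssim r^{1/2}$.

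Let $x\in S_r$. Arbitrarily close to the segment there is $x'\in\D$ with $\rho(V(x'))\ge r^{-1/2}/2$. We may assume $x-2re\ll x'-re$ and $x'\ll x+2re$. Put $y:=y_{x'}$. By \eqref{far},
\begin{align}\label{gain}
\sigma(x',y)\lesssim r,\qquad\sigma(x'-re,y)\ge\sigma(x',y)+C^{-1}r .
\end{align}
Hence $d(x'-re,y)-d(x',y)\gtrsim\sqrt r$, whereas $\tau$ changes only by $O(r)$. Since $c_1(x',y)\asymp1$, it follows that
\[
\bar\varphi(x'-re)-\bar\varphi(x')\ge f_{x'}(x'-re)-f_{x'}(x')\gtrsim\sqrt r .
\]
By Lemma \ref{mono}, $w_{4r}(x-2re)\gtrsim\sqrt r$. The claim now follows from \eqref{wL1} and Chebyshev's inequality.

\medskip
On $S_r$ we use the Cauchy--Schwarz inequality and Proposition \ref{energy} with $\zeta=0$:
\[
\int_{S_r}|Z(x+re)-Z(x)|\,dx\lesssim\Leb(S_r)^{1/2}\,r^{1/2}\lesssim r^{3/4}.
\]
Fix an open set $U'$ with $K\subseteq U'\Subset U$. For $x\in K\setminus S_r$, the segment lies in the open set $O:=U'\cap\{\bar\rho<r^{-1/2}\}\subseteq\Omega_1$. The translation estimate for $BV$ functions and \eqref{weighted} give
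\[
\int_{K\setminus S_r}|Z(x+re)-Z(x)|\,dx\le r\,|DZ|(O)\le r^{3/4}\int_O\bar\rho^{\,-1/2}\,d|DZ|\lesssim r^{3/4}.
\]
As in the proof of part (i), we conclude that $I_1(\xi)\lesssim|\xi|^{3/4}$ in every chart. Finally, H\"older's inequality gives $I_q\le I_1^{2-q}I_2^{q-1}\lesssim|\xi|^{(2+q)/4}$.
\end{proof}

\section{Optimality of the exponents -- Proof of Theorem \ref{S}}\label{sec:sharp}

We cut a box into thin strips bounded by light rays. Each strip is sent to a grid on its future boundary ray, and neighboring grids are staggered.

\begin{proof}[Proof of Theorem \ref{S}]
It suffices to treat $n=1$. In higher dimensions we let $\Psi$ be independent of the extra variables. Since $c_2$ increases with the displacement in these variables, $\varphi$ does not depend on them and $T$ leaves them unchanged.

We use null coordinates $(u,v)$ with $g=-du\,dv$ and $\tau=u+v$. If $y-x=(a,b)$ with $a,b\ge0$, then $c_1(x,y)=a+b-\sqrt{ab}$.

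\step{Step 1: The construction.}
We define non-increasing sequences $r_i$, $\lambda_i$ and $\omega_i:=\lambda_i^{3/2}r_i^{1/2}$, which are constant on consecutive blocks of indices. On the $k$-th block, $k\ge1$, we take $r=16^{-k}$ and make one of two choices:
\[
\text{(A)}\quad\lambda=1,\ \ \omega=r^{1/2};\qquad\qquad\text{(B)}\quad\lambda=r^{1/3},\ \ \omega=r .
\]
The block has $N_k:=\lceil1/(4k^2\omega)\rceil$ indices. In both cases $r_i\le\omega_i\le\lambda_i^2$ and $\sum_i\omega_i\le\sum_k\big(\frac1{4k^2}+4^{-k}\big)<1$. Put
\[
u_i:=\sum_{j\le i}r_j,\qquad H_i:=12\sum_{j<i}\omega_j,\qquad G_i:=\sqrt{\omega_i}\,\big(\mathbb Z+\tfrac i2\big).
\]
Let $\Psi(u_i,v'):=2\lambda_iv'-\lambda_i^2-H_i$ for $v'\in G_i$, let $\Psi(3,3):=-20$, and let $\Psi:=-\infty$ elsewhere. Let $\varphi$ be the associated $c_2$-convex function, and put $Q:=(0,2)\times(0,\frac14)$.

\step{Step 2: The map.}
Let $x=(u,v)\in Q$. A target $y=x+(a,b)\ge x$ in $\{u_j\}\times G_j$ has the value
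\[
\Psi(y)-c_2(x,y)=2\lambda_jv-H_j+R,\qquad R:=2\lambda_jb-c_1^2-\lambda_j^2 .
\]
We have $b-c_1=\sqrt{ab}-a\le b/4$, so $b\le\frac43c_1$. If $c_1>3\lambda_j$, then $R<-\lambda_j^2$. Otherwise $b\le4\lambda_j$ and $R\le2\lambda_j(b-c_1)\le2\lambda_j\sqrt{ab}$. In both cases
\[
R\le4\lambda_j^{3/2}\sqrt a .
\]
The target $(3,3)$ is available from all of $Q$. So $\varphi$ is bounded on $Q$, and $Q\subseteq\Omega$.

Now let $x$ lie in the $i$-th strip $u_{i-1}<u<u_i$. Targets with $j<i$ are not in $J^+(x)$. For $j=i$ there is a target with $\lambda_i\le b\le\lambda_i+\sqrt{\omega_i}$. For it $a\le b$, so $c_1\le b$ and $R\ge-(b-\lambda_i)^2\ge-\omega_i$. For $j>i$ we have
\[
R\le4\sum_{l=i}^j\omega_l\le8\sum_{l=i}^{j-1}\omega_l ,
\]
so the value is at most $2\lambda_iv-H_i-4\omega_i$. The target $(3,3)$ is worse as well. The supremum is therefore attained with $j=i$ and $R\ge-\omega_i$. By Proposition \ref{contact}(ii), for a.e.\ $x$ in the strip,
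\[
T(x)\in\{u_i\}\times G_i,\qquad c_1(x,T(x))\le3\lambda_i .
\]
For $u>\sup_iu_i$ we have $T(x)=(3,3)$.

Let $\mu$ be uniform on $Q$, and put $\pi:=(\mathrm{id},T)_\#\mu$ and $\nu:=T_\#\mu$. Then $\nu$ has compact support, and $\psi(T(x))=\Psi(T(x))=\varphi(x)+c_2(x,T(x))$ is bounded. Integrating $\psi(y)-\varphi(x)\le c_2(x,y)$ shows that $\pi$ is optimal, and $\varphi$ is a $\pi$-solution.

In case (A), $R\ge-\frac14$ implies $b\ge\frac38$. So the supports are disjoint and $Q\subseteq\Omega_0$.

\step{Step 3: Lower bounds.}
Let $K:=[u_1,1]\times[\frac1{16},\frac3{16}]$, and let $\xi:=(r,0)$ with $r=16^{-k}$ and $k$ large. If $x$ and $x+\xi$ lie in strips of the $k$-th block, the $v$-components of their images differ by at least $\sqrt\omega/2$. Hence
\[
I_q(\xi)\gtrsim(N_k-1)\,r\,\omega^{q/2}\gtrsim k^{-2}\,r\,\omega^{q/2-1}.
\]
The right side equals $k^{-2}r^{(2+q)/4}$ in case (A) and $k^{-2}r^{q/2}$ in case (B). Since $k\asymp|\log r|$, neither exponent in Theorem \ref{B} can be increased.

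In case (A) the open strips lie in $\Omega_1$. At almost every point of them, $\bar\rho\asymp a^{-1/2}$ and $|\partial_u^2\varphi|=\partial_a^2c_2\gtrsim a^{-3/2}$. The $k$-th block thus contributes to $\int_{K\cap\Omega_1}\bar\rho^{\,-\alpha}\,d|D^2\varphi|$ at least a constant times
\[
N_k\int_{r/2}^ra^{(\alpha-3)/2}\,da\gtrsim k^{-2}r^{\alpha/2-1}.
\]
This is unbounded for $\alpha<2$.
\end{proof}

\section{The cost $-d^\beta$ -- Proof of Theorem \ref{P}}\label{sec:beta}

\begin{proof}[Proof of Theorem \ref{P}]
We follow Sections \ref{sec:V}--\ref{sec:sharp} and replace each computation that used the form of $c_2$. Put $L(v):=-|v|_g^\beta$ and $Z:=V$. Minimizers are now affinely parametrized maximizing geodesics. A $\theta$-support equals $a+\theta^{1-\beta}d(\cdot,y)^\beta$ on $J^-(y)$ and $-\infty$ elsewhere. Inequality \eqref{split} becomes
\[
d(x,y)^\beta\ge\ep^{1-\beta}d(x,z)^\beta+(1-\ep)^{1-\beta}d(z,y)^\beta\qquad\text{for }x\le z\le y,
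\]
with equality for the same points $z$.

\step{Step 1: The velocity field and the graph.}
The function $\varphi$ is non-increasing along causal curves. So it is locally bounded on $\Omega$, and Lemma \ref{mono} holds. Causal compactness replaces Theorem \ref{known} and provides $1$-supports with vertices in $A$.

Let a $\theta$-support touch at $x\in\D$, with $p$ and $v$ as in the proof of Proposition \ref{contact}. For timelike $w$ we have $d(\exp_x(-\ep w),y)\ge\theta|v|_g+\ep|w|_g$. Since $\beta<1$, differentiability at $x$ forces $|v|_g>0$. We then get $p(w)\le-\beta|v|_g^{\beta-1}|w|_g$, and testing along the geodesic gives equality for $w=v$. Differentiating in $w$ at $v$ yields
\[
p=\beta|v|_g^{\beta-1}g(\hat v,\cdot)=\partial_vL(v).
\]
This determines $v=V(x)$.

By global hyperbolicity, the initial velocities of maximizing geodesics $[0,1]\to M$ between two compact sets form a compact set. The map $\exp$ is Lipschitz on it, which replaces Lemma \ref{exp}. Proposition \ref{contact}(iii) follows as before. Since $T(x)\in A$ and $A$ is closed, we have $|V|\asymp1$ locally in $\Omega$. So $\Omega_0=\Omega$ and $|V|_g\asymp1/\rho(V)$.

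The Setting and the proof of Theorem \ref{A}(i) now apply as they stand. In Section \ref{sec:graph} we use
\[
G:=\sigma-\big(\theta^{\beta-1}(s-a)_+\big)^{2/\beta}.
\]
This function is $C^2$ and satisfies $(\partial_t+\Lambda\partial_s)G\le\partial_t\sigma$, which is all that was needed there.

\step{Step 2: The energy inequality.}
Here $V_y=E/\theta$ has bounded derivatives, and Lemma \ref{compress} holds with the same proof. Since $f_x(\Phi_\ep(x))\ge\varphi(x)-C\ep$, we again obtain \eqref{upper}.

Let $x'=x+re$ and $v=V(x)$. Convexity of $L$ gives $d_{x'}\varphi(v)\le L(x',v)+(1-\beta)|V(x')|_g^\beta$, and \eqref{widen} gives $L(x',v)\le L(x,v)$. Hence
\[
d_xw_r(v)\ge(1-\beta)\big(|V(x)|_g^\beta-|V(x')|_g^\beta\big).
\]
By \eqref{shift} and \eqref{upper}, $\int\zeta\chi w_r\,dm\le Cr$.

\step{Step 3: Second derivatives.}
We claim that $m\ge0$ and
\begin{align}\label{matrixbeta}
|D^2\varphi|\lesssim\bar\rho^{\,2}\underline\rho^{\,2-\beta}m,\qquad|DV|\lesssim\bar\rho^{\,\beta}\underline\rho^{\,2-\beta}m .
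\end{align}
We have
\[
\mathsf H=\partial_v^2L(v)=\beta|v|_g^{\beta-2}\big(g+(2-\beta)\,g(\hat v,\cdot)^2\big).
\]
The bracket is comparable to $g+2g(\hat v,\cdot)^2$, a boosted Euclidean metric with eigenvalues between $C^{-1}\rho^{-2}$ and $C\rho^2$. So $\rho^{-\beta}\lesssim\mathsf H\lesssim\rho^{4-\beta}$, and \eqref{P0} becomes $|P|\lesssim\rho^{4-\beta}\mathsf t$ and $|\mathsf H^{-1}P|\lesssim\rho^2\mathsf t$. Also $|\nabla^2f_x(x)|\lesssim\rho^{4-\beta}$. As in Lemma \ref{matrix}, this proves the claim for the absolutely continuous and Cantor parts.

At a jump, name the traces $v,v'$ so that $\delta:=|v|_g\ge\delta':=|v'|_g$. Then $\underline\rho\asymp1/\delta$ and $1/\delta'\lesssim\bar\rho$. Put $t:=\delta'/\delta$ and $\Theta:=(1-t)^2+\kappa$. A direct computation gives
\[
B/\beta=(\delta'^{\beta-1}-\delta^{\beta-1})(\delta-\delta')+(\delta^{\beta-1}\delta'+\delta'^{\beta-1}\delta)\kappa\gtrsim\delta'^{\beta-1}\delta\,\Theta .
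\]
By Lemma \ref{lag}(ii),
\begin{align*}
|p-p'|&\lesssim\delta'^{\beta-1}\big(|\hat v-\hat v'|+(1-t)|\hat v|\big)\lesssim\delta'^{\beta-1}\sqrt{\Theta/(\delta\delta')},\\
|v-v'|&\le\delta'|\hat v-\hat v'|+(\delta-\delta')|\hat v|\lesssim\sqrt{t\kappa}+(1-t)\lesssim\sqrt{t\Theta}.
\end{align*}
The last inequality is clear unless $t$ is small. For small $t$ we have $|\hat v-\hat v'|\gtrsim1/\delta'$, so Lemma \ref{lag}(ii) gives $t\kappa\gtrsim1$, and it holds again. Therefore
\[
|p-p'|^2\lesssim\underline\rho^{\,2}\bar\rho^{\,2-\beta}B,\qquad|v-v'|\,|p-p'|\lesssim\underline\rho^{\,2}B .
\]
Since $\underline\rho\le\bar\rho$, this proves \eqref{matrixbeta} for the jump part.

We have $-\partial_vL(v)(e)\asymp\rho(v)^{2-\beta}$. So Step 2 and Fatou's lemma give $\int\chi\,\underline\rho^{\,2-\beta}\,dm<\infty$. By \eqref{matrixbeta}, estimate \eqref{weighted} holds with $\bar\rho^{\,-\beta}$ in place of $\bar\rho^{\,-1/2}$. This includes the assertion of Theorem \ref{A}(iii).

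\step{Step 4: The map.}
For $x\in S_r$, \eqref{gain} now gives $w_{4r}(x-2re)\gtrsim r^{\beta/2}$. So $\Leb(S_r)\lesssim r^{1-\beta/2}$. As $V$ is bounded,
\[
\int_K|V(x+re)-V(x)|\,dx\lesssim\Leb(S_r)+r^{1-\beta/2}\int_O\bar\rho^{\,-\beta}\,d|DV|\lesssim r^{1-\beta/2}.
\]
This yields $I_1(\xi)\lesssim|\xi|^{1-\beta/2}$.

\step{Step 5: Optimality.}
In Section \ref{sec:sharp} take $\omega_i:=r_i^{\beta/2}$, and define $N_k$, $u_i$ and $H_i$ by the same formulas. Then $\sum r_i<1$ and $\sum\omega_i<\infty$. Use one target per strip, namely $(u_i,1)$ for even $i$ and $(u_i,2)$ for odd $i$, with $\Psi=-H_i$. Add the target $(3,3)$ with a sufficiently negative value. Let $A$ be the closure of the set of targets, with $\Psi=-\infty$ at its other points.

In the $i$-th strip, the $i$-th target has value at least $-H_i$. A target with $j>i$ has value at most
\[
-H_j+\Big(2\sum_{l=i}^jr_l\Big)^{\beta/2}\le-H_j+4\sum_{l=i}^{j-1}\omega_l<-H_i .
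\]
So $T$ sends each strip to its own target. Hence $I_1((r,0))\gtrsim(N_k-1)r\gtrsim k^{-2}r^{1-\beta/2}$ for $r=16^{-k}$ and large $k$, and the exponent cannot be increased.
\end{proof}

\end{document}
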